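# Undecidability of the Convergence of Regulated Chaotic Point Relaxation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study point relaxation for a nonsingular system $(I-B)x=b$ when the components are updated in an arbitrary order, from values at most $\tau$ updates old. Fix $\tau\ge0$, $\varepsilon>0$, and $n\ge69\tau+245$. We show that no algorithm decides, for rational $n\times n$ matrices $B$ with zero diagonal and $\|B\|_\infty\le1+\varepsilon$, whether the iteration converges for all regulated orders. The same is true of boundedness for all admissible orders. The case $\tau=0$ covers Ostrowski's free steering Gauss–Seidel method. Convergence for all regulated orders becomes decidable if $\|B\|_\infty\le1$ or $n\le\tau+1$. When $n$ is part of the input, convergence for all admissible orders cannot be decided in elementary time.

## 1. INTRODUCTION

Chaotic relaxation for a nonsingular system

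$$Ax=b,\qquad A=I-B,\qquad b_{ii}=0, \tag{1.1}$$

repeats the assignments

$$x_i\leftarrow b_i+\sum_j b_{ij}x_j \tag{1.2}$$

in an order which is not known in advance, possibly with outdated values on the right. Its sequential form is the *free steering method* of Ostrowski (1954, 1961), and the form with delays is due to Chazan and Miranker (1969).

Bru, Elsner, and Neumann (1988) extended these schemes to multisplittings. They call an order *admissible* if every index occurs infinitely often, and *regulated* if every index recurs with bounded gaps. They prove that their Model B converges for all regulated orders when $A$ is monotone and the splittings are weak regular. Their proof needs only a weighted maximum norm in which all local iterations contract. For (1.2) this is the condition

$$\rho(|B|)<1. \tag{1.3}$$

Chazan and Miranker showed that (1.3) is necessary if every bound on the delays has to be allowed for; see also Su et al. (1998). For a *given* bound $\tau$ it need not be necessary. Regulated free steering, for instance, converges for every symmetric positive definite $A$. One would therefore like to know exactly which matrices give convergence for a given $\tau$.

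Tsitsiklis (1987) relates asynchronous convergence to the existence of Lyapunov functions, but this does not yield a test. Kozyakin (1990) shows that absolute stability of desynchronized systems has no algebraic criterion, which leaves room for an algorithm. Chang et al. (2009) consider the boundedness question for iterations without delays. For random orders with a given delay bound, sufficient conditions are found in Avron et al. (2015) and in Carson and Ma (2026).

We shall prove the following for every fixed $\tau\ge0$ and $\varepsilon>0$, with $B$ rational and $\|B\|_\infty\le1+\varepsilon$:

*Regulated orders:* Convergence is undecidable in each fixed dimension $n\ge69\tau+245$.

*Admissible orders:* Boundedness is undecidable in the same dimensions. If $n$ may vary, then no test for convergence has a running time bounded by a tower of exponentials of fixed height.

The closest earlier results concern products of *arbitrary* matrices. Their boundedness is undecidable (Blondel and Tsitsiklis, 2000), even in fixed dimension (Blondel and Canterini, 2003). We borrow from this work the encoding of the Post correspondence problem and the use of a resetting letter. These results do not apply to (1.2), where each step is a projection that changes one coordinate. If a matrix product is spread over many such steps, the order may skip them, repeat them, or mix unfinished products. Our main task is to construct a linear system which penalizes such orders by itself.

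The construction and the two theorems occupy Section 2. In Section 3 we draw consequences for the classical schemes. We also show there that, in the result on regulated orders, neither the norm bound nor the linear dependence of $n$ on $\tau$ can be improved.

## 2. A SIMULATION AND TWO IMPOSSIBILITY THEOREMS

We measure time by the number of relaxations performed. Let $J_0,J_1,\dots$ be nonempty subsets of $\{1,\dots,n\}$, and put $t_0=0$ and $t_{k+1}=t_k+|J_k|$. The integers $-\tau,\dots,0$ and the $t_k$ are called *instants*. From starting vectors $x^{(-\tau)},\dots,x^{(0)}$ we compute

$$x_i^{(t_{k+1})}=\begin{cases}b_i+\sum_j b_{ij}\,x_j^{(t(i,j,k))},& i\in J_k,\\ x_i^{(t_k)},& i\notin J_k,\end{cases} \tag{2.1}$$

where each $t(i,j,k)$ is an instant in $[t_k-\tau,t_k]$.

**DEFINITION 2.1.** The sets $J_k$ and the instants $t(i,j,k)$ form a *schedule with delay $\tau$*. It is *admissible* if every index lies in infinitely many $J_k$. It is *regulated* if, for some $T$, any $T$ consecutive sets $J_k$ cover all indices. It is *serial* if $|J_k|=1$ for all $k$. An admissible serial schedule with delay $0$ is a *free steering*. A schedule *converges* if (2.1) tends to $A^{-1}b$ for all starting vectors.

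By passing to the errors we may take the right hand side to be zero. We do so from now on, and reuse the symbol $b$ as an index.

The object to be simulated is an *automaton*. It has letters $a=1,\dots,r$, where $r\ge2$, and for each letter a rational $d\times d$ matrix $M_a$, a column $v_a$, and a row $u_a$. For words $w$ define

$$z(wa)=M_az(w)+v_a,\qquad \Phi(wa)=u_az(wa), \tag{2.2}$$

with $z=0$ and $\Phi=0$ on the empty word. Thus $\Phi(w)$ is the sum of

$$\varphi(a_1\cdots a_k)=u_{a_k}M_{a_k}\cdots M_{a_2}v_{a_1}$$

over the nonempty suffixes $a_1\cdots a_k$ of $w$. A word is *reduced* if adjacent letters differ.

We assume that the first rows of $M_a$ and $v_a$ vanish and that their column sums are zero. This can be arranged, without changing $\Phi$, by adjoining two coordinates which $M_a$ and $u_a$ ignore. We also assume that all entries have modulus at most a small number $\eta$, so that $z(w)=O(\eta)$ uniformly in $w$.

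Let $N=3\tau+1$. The unknowns of our system are a set $H$ of $N$ *hubs* and a set $Y$ of *spokes*. For each $j$ modulo $2r$ the spokes include a set $G_j$ of $N$ *markers*, a *register* $X_j$ with $d$ components, and a *monitor* $m_j$. There are two further spokes $p_1,p_2$. Hence

$$n=N+|Y|,\qquad |Y|=2r(N+d+1)+2. \tag{2.3}$$

Put $Z_a=X_{2a-1}-X_{2a}$, and let $\zeta_a$ be the first component of $X_{2a+2}$. With a bar denoting the arithmetic mean, the rows of $B$ are given by

$$\begin{aligned}
h&\leftarrow-\kappa\bar Y-\sum_a u_aZ_a, && h\in H,\\
g&\leftarrow\bar H, && g\in G_j,\\
X_j&\leftarrow\tfrac12(\bar H-\bar G_j)\mathbf 1+M_a\sum_{b\ne a}Z_b+v_a\zeta_a, && j\in\{2a-1,2a\},\\
m_j&\leftarrow\tfrac12(1-\theta_j)(\bar H-\bar X_j)+\theta_j\bar G_{j-1},\\
p_i&\leftarrow(1-\lambda)\bar H+\lambda p_{3-i}, && i=1,2.
\end{aligned} \tag{2.4}$$

Here $\mathbf 1$ is the vector of ones, $\lambda\in\{0,\frac12\}$, $\theta_j=\theta$ for even $j$, $\theta_j=2\theta$ for odd $j$, and $\kappa=(1-2\theta/|Y|)^{-1}$. The diagonal of $B$ is zero.

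The intended behavior is an oscillation, in which the spokes copy the hubs and the hubs then change sign. A register $X_j$ attains full modulus only if it is relaxed before $G_j$. A monitor $m_j$ does so only if it is relaxed after $G_{j-1}$ and before $X_j$. These demands form a circle, so one of them must fail. The factor $\kappa$ compensates for exactly one failure of the cheapest kind, at a monitor $m_{2a}$. By choosing where to fail, the schedule chooses a letter $a$.

Let $B_0$ be the matrix obtained for $\theta=\eta=0$. The rows of $|B_0|$ sum to $1$, and its nonzero entries are at least $1/(2n)$. If $B_0x=x$, then all hubs, markers, and $p_i$ share a value $h$, the registers vanish, and the monitors equal $h/2$. The hub equation then gives $h=0$. Hence, for $0<\varepsilon\le1$ and small $\theta,\eta$, the matrix $I-B$ is nonsingular and $\|B\|_\infty\le1+\varepsilon$.

We shall fix a small $\delta$, then $\theta\le\frac18$, and finally $\eta\le\theta$. Every constant in the estimates which determine them is bounded by a fixed power of $n/\varepsilon$. All three may therefore be taken to be fixed powers of $\varepsilon/n$.

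To analyze an arbitrary schedule we need some terminology. Relaxing a variable at step $k$ produces a *version* $e$ of it, with *start* $s(e)=t_k$ and value $x(e)$. The components of $x^{(0)}$ are versions with start $-1$. We say that $e$ *reads* the versions used in (2.1) to compute it. A version is *initial* if $s(e)<\tau$. Noninitial versions read only at nonnegative instants, and they obey the following rules.

(T1) If $e$ reads $f$, then $s(f)<s(e)$. If $e$ reads a version which precedes the version $f$ of the same variable, then $s(f)\ge s(e)-\tau$.

(T2) If $e$ reads the results of $\nu\ge1$ relaxations which start at or after $t$, then $s(e)\ge t+\nu$.

(T3) If $|s(e)-s(f)|\le2\tau$, then $e$ and $f$ cannot read $N$ variables with opposite signs.

The last rule holds because at most $3\tau$ relaxations separate the instants at which $e$ and $f$ read.

We scale the iteration so that all initial versions have modulus at most $\frac14$. For later use we allow each noninitial version to satisfy (2.4) only up to an error of modulus at most $\gamma$, where $0\le\gamma\le\eta$. *Through Lemma 2.4, $e$ denotes a noninitial hub version such that all hub versions starting before it have modulus at most $1$.*

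The *control value* $\hat x(f)$ of a spoke version is the value it would have if the errors and the terms with $M_a$ and $v_a$ were deleted from all spoke equations, the initial values and the hub values being kept. By induction, for $s(f)\le s(e)$,

$$|\hat x(f)|\le1,\qquad x(f)-\hat x(f)=O(\eta),\qquad |x(f)|\le2. \tag{2.5}$$

The difference $x(f)-\hat x(f)$ is $O(\gamma)$ for markers, for the $p_i$, and for first components of registers.

Let $\hat x(e)$ be $-\kappa$ times the mean control value of the spoke versions read by $e$. Then $x(e)-\hat x(e)=O(\eta)$. Put

$$D(e)=1-|x(e)|,\qquad \Delta(e)=1-|\hat x(e)|.$$

Our aim is the maximum principle $D(e)\ge0$.

Call $e$ *large* if $\Delta(e)\le\delta$. The equations with matrix $B_0$ hold up to $O(\theta)$, and all values read have modulus at most $1+O(\eta)$. So if a noninitial version has modulus at least $1-\delta'$, each version which it reads through a nonzero entry of $B_0$ has modulus at least $1-2n\delta'-O(\theta)$ and contributes a term of the same sign. We choose $\delta$ and $\theta$ so that four such steps from a large version lead only to moduli above $\frac12$. None of the versions reached is then initial. From now on the constants in $O(\cdot)$ may depend on $\theta$, but not on $\eta$, $\gamma$, or the schedule.

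Let $e$ be large. For each spoke $y$ let $y^+$ be the version read by $e$, and let $t_-$ and $t_+$ be the least and greatest of the starts $s(y^+)$. Select, by a fixed rule, one $y^+$ which starts at $t_+$, and let $e'$ be the version of the first hub which it reads. Let $y^*$ be the version of $y$ read by $e'$.

By symmetry we assume in the proofs that $x(e)<0$. The signs are then as follows.

(S1) Every $y^+$ is positive and reads all hubs as positive.

(S2) For $y\in X_j$, $y^+$ reads $G_j$ as negative. The version $m_j^+$ reads $X_j$ as negative, and $e'$ reads all spokes as negative.

(S3) Each negative version in (S2) reads all hubs as negative. If it belongs to $X_j$, it reads $G_j$ as positive.

**LEMMA 2.1.** *Let $e$ be large.*

(i) *For every spoke $y$, the version $y^*$ precedes $y^+$.*

(ii) *For $y\in X_j$, the version read by $m_j^+$ is $y^*$. For $g\in G_j$, all $y^+$ with $y\in X_j$ read the same version $g^-$. No spoke version read by $e$ reads a version preceding one of these $y^*$ or $g^-$.*

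*Proof.* (i) The two versions differ in sign. If $y^+$ preceded $y^*$, then (T1) would give $s(e)-\tau\le s(y^*)<s(e')<s(e)$. This contradicts (T3), since $e$ and $e'$ read $G_1$ with opposite signs. By (T1) it follows also that $s(e')\le t_-+\tau$.

(ii) We first show that

$$\text{no noninitial version reading all hubs as negative starts in }[t_--\tau,\,t_+]. \tag{2.6}$$

Such a version $f$ would read a version of the first hub other than $e'$. If it reads an earlier one, then $s(f)\le s(e')+\tau\le t_-+2\tau$. If it reads a later one, then $s(f)>t_+-\tau$, because every version later than $e'$ starts at or after $t_+-\tau$. Either way $f$ starts within $2\tau$ of some $y^+$, contrary to (S1) and (T3).

Now let $f$ be a marker version read by some $y^+$ as in (S2), or a register version read by some $m_j^+$ as in (S2). If any spoke version read by $e$ read a version preceding $f$, we would have $t_--\tau\le s(f)<t_+$, contrary to (2.6). In particular $g^-$ is well defined.

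It remains to identify the version $f$ of $y\in X_j$ read by $m_j^+$. If $f$ precedes $y^*$, then $t_--\tau\le s(y^*)<s(e')<t_+$, again contrary to (2.6).

If $y^*$ precedes $f$, then $s(f)\ge s(e')-\tau$. By (2.6), $s(f)<t_--\tau$, so $f$ cannot read a version of the first hub later than $e'$. By (S3) it does not read $e'$ either. Hence it reads an earlier one, and $s(f)\le s(e')+\tau$. But $f$ and $e'$ read $G_j$ with opposite signs, contrary to (T3). ∎

For large $e$, let $\nu_j$ be the number of $g\in G_{j-1}$ of which $m_j^+$ reads a version later than $g^-$. For the remaining $g$ it reads $g^-$.

**DEFINITION 2.2.** The version $e$ is *legal with letter $a$* if it is large, $\nu_{2a}=0$, and $\nu_j=N$ for all other $j$. Its *list* is the sequence of registers $X_{2a},X_{2a+1},\dots,X_{2a-1}$.

**LEMMA 2.2.** *Let $e$ be large, and put $P=\sum_j\theta_j(1-\nu_j/N)-\theta$.*

(i) *If $e$ is legal, then $P=0$. Otherwise $P\ge\theta/N$.*

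(ii) *Let $e$ be legal, let $X_i$ come before $X_j$ in its list, and let $y\in X_i$ and $\tilde y\in X_j$. Then $y^+$ reads $\tilde y^*$, and $\tilde y^+$ reads $y^+$.*

*Proof.* Put $s_j=s(m_j^+)$, and let $y\in X_j$. Every version of $y$ later than $y^*$ starts at or after $s_j-\tau$. Every version of $g\in G_j$ later than $g^-$ starts at or after $s(y^+)-\tau$. By (T2),

$$s_{j+1}\ge s(y^+)-\tau+\nu_{j+1}\ge s_j-2\tau+\nu_{j+1}\qquad\text{if }\nu_{j+1}\ge1. \tag{2.7}$$

(i) If no $\nu_j$ vanishes, summing (2.7) gives $\sum\nu_j\le4r\tau$. Then $\sum(1-\nu_j/N)>2r/3>1$, and $P>0$. If some $\nu_j$ vanishes, then $P\ge0$, with equality exactly in the legal case. Finally, $P$ is an integer multiple of $\theta/N$.

(ii) By (2.7) the starts of the monitors increase along the list, and $s_j\ge s(y^+)+2\tau+1$. So every version of $\tilde y$ later than $\tilde y^*$ starts after $s(y^+)+\tau$. With Lemma 2.1 this shows that $y^+$ reads $\tilde y^*$. With (T1) it shows that $\tilde y^+$ reads $y^+$ or a later version.

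A later version would start at or after $s(e)-\tau$, so that $s(e)-\tau<s(\tilde y^+)<s(e)$. This contradicts (T3), as $\tilde y^+$ and $e$ read $G_j$ with opposite signs. ∎

The next lemma shows that every departure from the intended behavior is paid for.

**LEMMA 2.3.** *Let $c=\min\{\delta,\theta/(N|Y|)\}$. If $e$ is not legal, then $\Delta(e)\ge c$. If $e$ is legal, then*

$$\Delta(e)\ge cD(e')\ge0,\qquad \Delta(e)\ge c\,(1-|\hat x(y^+)|) \tag{2.8}$$

*for every spoke $y$ other than a monitor.*

*Proof.* We may assume that $e$ is large. If $y$ is not a monitor, put $\Lambda(y)=1-\hat x(y^+)$. Put $\Lambda(m_j)=1-\frac12(\bar H-\bar X_j)$, evaluated on the hub values and control values read by $m_j^+$. In every case $\Lambda(y)\ge\frac12(1-\bar H)\ge0$, with $\bar H$ as read by $y^+$. For the spoke which defines $e'$ this gives $\Lambda(y)\ge D(e')/(2N)$.

For any $y\in X_{j-1}$ we have $2\Lambda(y)\ge N^{-1}\sum_{g\in G_{j-1}}(1+\hat x(g^-))$. Since $m_j^+$ reads $N-\nu_j$ of the versions $g^-$, and all control values are at most $1$,

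$$1-\hat x(m_j^+)\ge(1-\theta_j)\Lambda(m_j)+2\theta_j(1-\nu_j/N)-2\theta_j\Lambda(y).$$

We sum over all spokes and use $\theta_j\le\frac14$ to obtain

$$\frac{|Y|}{\kappa}\Delta(e)=\sum_{y\in Y}\bigl(1-\hat x(y^+)\bigr)-2\theta\ \ge\ \frac12\sum_{y\in Y}\Lambda(y)+2P.$$

All assertions now follow from Lemma 2.2(i). ∎

We attach a reduced word $w(e)$ to $e$. It is empty if $e$ is not legal. If $e$ is legal with letter $a$, then $w(e)=w(e')a$ when $e'$ is legal with a different letter, and $w(e)=a$ otherwise.

**LEMMA 2.4.** *Suppose that $\Phi\le0$ on all reduced words. There is a constant $C_1\ge1$ such that, for small enough $\eta$,*

$$D(e)\ge\tfrac12\Delta(e)-2\Phi(w(e))-C_1\gamma. \tag{2.9}$$

*Moreover, with $E(e)=\Delta(e)+C_1\gamma$ and $K=3/c$, every legal $e$ satisfies*

$$E(e')\le KE(e). \tag{2.10}$$

*Proof.* Let $Z_b(e)$ and $\zeta_b(e)$ be the values of $Z_b$ and $\zeta_b$ read by $e$, multiplied by $-\operatorname{sign}x(e)$. We use induction on $s(e)$. We prove at the same time that, if $e$ is legal with letter $a$, then

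$$\|Z_a(e)-2z(w(e))\|_\infty+\sum_{b\ne a}\|Z_b(e)\|_\infty\le C_2E(e). \tag{2.11}$$

No implied constant below depends on $C_1$.

Let $e$ be legal. By (2.9) for $e'$ and by (2.8), $\Delta(e')\le2\Delta(e)/c+2C_1\gamma$. This proves (2.10).

By (2.8), the control values of the register versions read by $e$ are $1+O(E(e))$. Hence $\zeta_b(e)=1+O(E(e))$ for all $b$. For $b\ne a$ the registers $X_{2b-1}$ and $X_{2b}$ are adjacent in the list. By Lemma 2.2(ii) they read the same versions of all other registers, and so $Z_b(e)=O(E(e))$.

On the other hand, $X_{2a}$ comes first and reads the versions $y^*$, while $X_{2a-1}$ comes last and reads the versions $y^+$. As $e$ and $e'$ have opposite signs,

$$Z_a(e)=M_a\sum_{b\ne a}\bigl[Z_b(e)+Z_b(e')\bigr]+v_a\bigl[\zeta_a(e)+\zeta_a(e')\bigr]+O(E(e)). \tag{2.12}$$

If $e'$ is not legal, then $c\le E(e')\le KE(e)$. The left side of (2.11) is bounded, and hence it is $O(E(e))$.

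If $e'$ is legal, then $\zeta_a(e')=1+O(E(e))$. By induction, $\sum_{b\ne a}Z_b(e')$ is within $C_2KE(e)$ of $2z(w(e'))$ when the two letters differ, and of $0$ when they agree. Comparing (2.12) with (2.2), we bound the left side of (2.11) in all cases by $(C+C'\eta C_2)E(e)$, where $C$ and $C'$ do not depend on $C_2$. Taking $C_2=2C$ and $C'\eta\le\frac12$ proves (2.11).

We next claim that, whether or not $e$ is legal,

$$|x(e)|=1-\Delta(e)+2\Phi(w(e))+O(\eta E(e))+O(\gamma). \tag{2.13}$$

If $e$ or $e'$ is not legal, then $E(e)\ge c/K$. In this case (2.13) holds because $x(e)-\hat x(e)$ and $\Phi$ are $O(\eta)$.

Suppose that both are legal. All components of a register then read the same versions of the other registers. Since $M_a$ and $v_a$ have zero column sums, the mean of the values $x(y^+)$, $y\in X_j$, is within $O(\gamma)$ of the mean of their control values. The same holds for the $y^*$, because $e'$ is legal. By Lemma 2.1(ii), $x(m_j^+)-\hat x(m_j^+)=O(\gamma)$ as well. Therefore

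$$|x(e)|=|\hat x(e)|+\sum_bu_bZ_b(e)+O(\gamma),$$

and (2.11) gives (2.13).

Finally choose $C_1$ and $\eta$ so that the two error terms in (2.13) are at most $\frac12E(e)$ and $\frac12C_1\gamma$, respectively. This yields (2.9). ∎

**LEMMA 2.5.** *Suppose that $\Phi\le0$ on all reduced words, and consider schedules with delay $\tau$.*

(i) *The iterates are bounded for every schedule.*

(ii) *If $\lambda=\frac12$, then every regulated schedule converges.*

(iii) *Suppose that there are $L\ge1$ and $\gamma_0>0$ such that $\Phi\le-\gamma_0$ on each single letter, and on one of the $L$ longest prefixes of each reduced word of length at least $L$. Then every admissible schedule converges.*

*Proof.* For $\gamma=0$, (2.9) gives $D(e)\ge0$. By induction all hub values have modulus at most $1$, and (2.5) proves (i).

For (ii) and (iii) it suffices to obtain $D(e)\ge0$ for some $\gamma>0$. To see this, choose instants $\tau\le T_0<T_1<\cdots$ such that versions starting at or after $T_{k+1}$ read only versions starting at or after $T_k$. In an exact run, multiply the values which start in $[T_k,T_{k+1})$ by $(1+\gamma/4)^k$. Since $\|B\|_\infty\le2$, a rescaled value satisfies (2.4) up to an error $\gamma$ as long as the earlier ones have modulus at most $2$. By induction all rescaled values then have modulus at most $2$, so the original values tend to zero.

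(ii) There is an integer $T'$ such that each version starts at most $T'$ after every version it reads. Put $k=3T'$. We show that

$$\Delta(e)\ge c\,2^{-k-1}/N, \tag{2.14}$$

which by (2.9) gives $D(e)\ge0$ for small $\gamma$.

We may assume that $e$ is legal. Let $q_0=p_1^+$, and let $q_{i+1}$ be the version of the other member of $\{p_1,p_2\}$ read by $q_i$. Suppose that $q_0,\dots,q_k$ are all noninitial and read all hubs as positive. By (S3), none of them is $p_1^*$ or $p_2^*$.

Now $q_0$ follows $p_1^*$, whereas $s(q_k)<s(e)-3T'$, so that $q_k$ starts before both starred versions. Hence some $q_i$ follows the starred version of its variable, while $q_{i+1}$ precedes the starred version $p^*$ of the other variable. By (T1),

$$s(q_i)\ge s(e')-\tau>s(p^*)-\tau,\qquad s(p^*)\ge s(q_i)-\tau.$$

This contradicts (T3), since $q_i$ and $p^*$ read the hubs with opposite signs.

So some $q_i$ with $i\le k$ is initial or reads a nonpositive hub, and then $1-\hat x(q_i)\ge1/(2N)$. Since $1-\hat x(q_j)\ge\frac12(1-\hat x(q_{j+1}))$ for $j<i$, (2.14) follows from (2.8).

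(iii) If $\Delta(e)\ge2C_1\gamma$, then $D(e)\ge0$ by (2.9). We exclude the other case, in which $E(e)<3C_1\gamma$. Put $e_0=e$ and $e_{i+1}=e_i'$. If $3C_1K^L\gamma<c$, then by (2.10) and Lemma 2.3 the versions $e_0,\dots,e_L$ are all legal. By (2.8) and (2.9), for $1\le i\le L$ and small $\gamma$,

$$-2\Phi(w(e_i))\le E(e_{i-1})/c+C_1\gamma\le(K^L+1)C_1\gamma<2\gamma_0.$$

Thus none of $w(e_1),\dots,w(e_L)$ is a single letter. They are therefore the $L$ longest prefixes of $w(e_1)$, which contradicts the hypothesis. ∎

We also need particular schedules which follow the automaton. The *sweep* with letter $a$ is the following sequence of single relaxations without delay. First relax $m_j,X_j,G_j$, in this order, for $j=2a,2a+1,\dots,2a-1$. Then relax $p_1$ and $p_2$ alternately, $\mu$ times each. Finally relax the hubs. As $\mu\to\infty$ the matrix of the sweep tends to that of an *ideal sweep*, in which $p_1$ and $p_2$ receive the value $\bar H$. If $\lambda=0$, the sweep with $\mu=1$ is already ideal.

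Apply ideal sweeps along a reduced sequence $a_0a_1\cdots$, starting with all hubs equal to $1$ and all spokes equal to $-1$. Let $(-1)^k\alpha_k$ be the hub value before sweep $k$. Put $\alpha_{-1}=\alpha_{-2}=1$ and $\beta_k=\frac12(\alpha_k+\alpha_{k-1})$. Apart from the factor $(-1)^k$, sweep $k$ produces the following values:

- The markers and the $p_i$ equal $\alpha_k$.
- The mean and the first component of each register equal $\beta_k$.
- The monitor $m_j$ equals $\frac12(1-\theta_j)(\alpha_k+\beta_{k-1})+\theta_j\alpha_k$, except that the last term is $-\theta\alpha_{k-1}$ for $j=2a_k$.
- $Z_b=0$ for $b\ne a_k$, and $Z_{a_k}$ equals a vector $z_k$.

With $z_{-1}=0$ we obtain

$$\begin{aligned}z_k&=M_{a_k}z_{k-1}+(\beta_k+\beta_{k-1})v_{a_k},\\ \alpha_{k+1}&=c_0\alpha_k+c_1\alpha_{k-1}+c_2\alpha_{k-2}+u_{a_k}z_k.\end{aligned} \tag{2.15}$$

The constants $c_i$ are positive, and by the choice of $\kappa$ their sum is $1$.

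An instance of the *Post correspondence problem* consists of pairs of words $(U_i,V_i)$. A solution is a nonempty sequence of indices with $U_{i_1}\cdots U_{i_k}=V_{i_1}\cdots V_{i_k}$. Solvability is undecidable for five pairs of words over two symbols (Neary, 2015; a detail is corrected in Rote, 2024). Our main result follows.

**THEOREM 2.1.** *Fix $\tau\ge0$, $\varepsilon>0$, and $n\ge69\tau+245$. From a Post instance with five pairs one can compute a rational $n\times n$ matrix $B$ with zero diagonal, $\|B\|_\infty\le1+\varepsilon$, and $I-B$ nonsingular, such that:*

(i) *If the instance has no solution, then every schedule with delay $\tau$ has bounded iterates, and every regulated one converges.*

(ii) *If it has a solution, then the iterates of some periodic free steering grow exponentially from some starting vector.*

*Hence, for such matrices, it is undecidable whether all regulated schedules with delay $\tau$ converge, and whether all admissible ones have bounded iterates. This remains true for every subclass of these schedules which contains the periodic free steerings.*

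*Proof.* Write the words with the digits $1$ and $2$. For a sequence $w$ of indices, let $U$ and $V$ be the decimal values of the two concatenations. As in Claus (1981) and Blondel and Canterini (2003), the vector

$$\pi(w)=(1,U,V,U^2,UV,V^2)^T$$

satisfies $\pi(wi)=Q_i\pi(w)$ with integer matrices $Q_i$. There is a row $\chi$ with $\chi\pi(w)=1-2(U-V)^2$. For nonempty $w$, this number is positive exactly when $w$ is a solution.

Take $r=11$ letters, namely two copies of each index and a letter $\#$. For a copy $a$ of $i$, let $M_a=\omega(Q_i\oplus0)$, of order $7$, and let $v_a=0$ and $u_a=0$. Let

$$M_\#=\omega\begin{pmatrix}0&0\\ \chi&0\end{pmatrix},\qquad v_\#=\omega\begin{pmatrix}\pi(\emptyset)\\0\end{pmatrix},\qquad u_\#=\omega\,(0,\dots,0,1).$$

After the two extra coordinates are adjoined, $d=9$. Choose a rational $\omega>0$ so that all entries have modulus at most $\eta$, and take $\lambda=\frac12$. By (2.3), $B$ has order $69\tau+245$. For larger $n$ add zero rows and columns. This is harmless, since deleting their relaxations from a schedule does not increase its delay.

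On reduced words $\varphi$ vanishes, except that

$$\varphi(\#w\#)=\omega^{|w|+3}\chi\pi(w)$$

when $w$ is nonempty and free of $\#$. If there is no solution, then $\Phi\le0$ on reduced words, and (i) follows from Lemma 2.5.

If there is a solution, we use the two copies to write it as a reduced word $w$. Apply ideal sweeps along $\#w\#w\cdots$, which has period $\ell=|w|+1$, and put $\varphi_0=\varphi(\#w\#)>0$. In (2.15),

$$u_{a_k}z_k=\varphi_0(\beta_{k-\ell}+\beta_{k-\ell-1})$$

when $k$ is a positive multiple of $\ell$, and $u_{a_k}z_k=0$ otherwise.

If $\ell+3$ consecutive $\alpha_k$ are at least $\sigma>0$, then so are all later ones. After the next positive multiple of $\ell$ comes a term which is at least $(1+2\varphi_0)\sigma$. It begins a run of $\ell+3$ terms which are all at least $(1+2\varphi_0c_0^{\ell+2})\sigma$. So $\alpha_k$ grows exponentially, and the product of the $\ell$ ideal sweeps has spectral radius greater than $1$. By continuity the same holds for the actual sweeps with some finite $\mu$. This proves (ii). ∎

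The pair $p_1,p_2$ makes essential use of regulation. For convergence under all admissible schedules we obtain a weaker conclusion from a different automaton. A running time is *elementary* if it is bounded by a tower of exponentials of fixed height in the length of the input.

**THEOREM 2.2.** *Fix $\tau\ge0$ and $\varepsilon>0$. Consider rational matrices $B$ of arbitrary order with zero diagonal, $\|B\|_\infty\le1+\varepsilon$, and $I-B$ nonsingular. No algorithm decides in elementary time whether all admissible schedules with delay $\tau$ converge. This remains true for every subclass of these schedules which contains the periodic free steerings.*

*Proof.* Let $n_1=2$ and $n_{i+1}=2^{n_i}-1$. Given a deterministic Turing machine and $k$ in unary, ask whether the machine accepts the blank tape within $n_k$ cells and $2^{n_k}-1$ steps. By the time hierarchy theorem (Hartmanis and Stearns, 1965), this cannot be decided in elementary time. We encode the question with the nested counters of Stockmeyer (1974).

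Consider two-sided infinite words with $k$ tracks over $\{0,1,\#,\text{blank}\}$, and one further track for machine configurations. A *block* of a track is the word between two consecutive symbols $\#$, with blanks deleted. We impose three conditions.

(a) Track $1$ has no blanks, and exactly every third symbol is $\#$. Track $i+1$ is nonblank exactly where track $i$ has $\#$. It has $\#$ there exactly when the block of track $i$ just completed consists of ones.

(b) Read in binary, each block exceeds its predecessor by $1$, except that a block of ones is followed by a block of zeros.

(c) Under each block of track $k$ the last track holds a configuration, with one cell under each digit. Under a block of zeros this is the initial configuration. Under any other block it is the successor of the preceding one, halting configurations being repeated. Under a block of ones it is accepting.

By induction on $i$, (a) and (b) force track $i$ to consist of blocks of length $n_i$ which count cyclically. So a word satisfying (a)–(c) exists exactly when the machine accepts within the given bounds. In that case a periodic one exists.

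Each condition says that certain integer functions vanish on all finite factors of the word. Each such function is the indicator of a regular language, multiplied either by $1$ or by an affine function of numbers whose digits a finite transducer reads off the factor. In (c), for example, we compare the value of one configuration with that of the image of its predecessor under the local transition rule.

Functions of this kind have the form $a_1\cdots a_j\mapsto uQ_{a_j}\cdots Q_{a_1}v$ with integer data. This form is preserved under sums and products, by direct sums and Kronecker products. Adding the squares, we compute in elementary time a single function $\psi\ge0$ of this form, such that (a)–(c) hold exactly when $\psi$ vanishes on all nonempty factors.

Take two copies of each letter, put $\lambda=0$, and for a small rational $\omega>0$ let

$$M_a=\omega Q_a\oplus\begin{pmatrix}0&0\\ \omega&0\end{pmatrix},\qquad v_a=\begin{pmatrix}\omega Q_av\\ \omega\\0\end{pmatrix},\qquad u_a=(-\omega u,\ -\omega^2,\ \omega).$$

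The corresponding matrix $B$ is computable in elementary time. We have

$$\Phi(w)=-\sum_{w'}\omega^{|w'|+1}\psi(w')-\begin{cases}\omega^3,&|w|=1,\\0,&|w|\ge2,\end{cases}$$

where $w'$ runs through the nonempty suffixes of $w$. In particular $\Phi\le0$.

Suppose that no word satisfies (a)–(c). By compactness there is an $L$ such that every word of length $L$ has a factor with $\psi\ge1$. Then Lemma 2.5(iii) applies with $\gamma_0=\omega^{L+3}$, and all admissible schedules converge.

Otherwise take a periodic word $(a_j)_{j\in\mathbb Z}$ satisfying (a)–(c), and make it reduced by alternating the copies. The limits $z_j^\infty=\lim_{i\to\infty}z(a_{-i}\cdots a_j)$ exist, and $u_{a_j}z_j^\infty=0$. Start the sweeps as before, but subtract $2z_{-1}^\infty$ from the register $X_{2a_{-1}-1}$. This changes neither its mean nor its first component. So (2.15) holds with $z_{-1}=2z_{-1}^\infty$, and its solution is $z_j=2z_j^\infty$, $\alpha_j=1$. This periodic free steering does not converge. ∎

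We add two remarks.

(i) Bru, Elsner, and Neumann observe that, under their hypotheses and with bounded delays, "regulated" may be replaced by "admissible". For the matrices of Theorem 2.1(i) this fails. Ideal sweeps along a reduced word without $\#$ keep $\alpha_k=1$. Use $\mu_k$ inner steps in sweep $k$ instead. Products of relaxations are uniformly bounded by the proof of Lemma 2.5(i), so the total deviation from the ideal orbit is $O(\sum_k2^{-\mu_k})$. This can be made less than $\frac12$.

(ii) We have not settled whether the problem of Theorem 2.2 is decidable at all. Our matrices are nonsymmetric, so the symmetric positive definite case with $\tau\ge1$ is not covered either.

## 3. SOME CONSEQUENCES: FREE STEERING, THE MULTISPLITTING MODELS, AND THE CHAZAN–MIRANKER CRITERION

Theorem 2.1 applies to all of the following schemes with regulated orders.

- Serial schedules with $\tau=0$ give Ostrowski's method with blocks of order one.
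- Serial schedules with a fixed $\tau$ give the scheme of Chazan and Miranker with that delay bound.
- Model B of Bru, Elsner, and Neumann, with point Jacobi splittings, coordinate masks, and delays at most $\tau$, lies between these two classes.
- General sets $J_k$ with $\tau=0$ give the parallel point Jacobi form of their Model A, if processors may skip steps subject only to regulation.

The unsolvable Post instances are not recursively enumerable. By Theorem 2.1, neither are the rational matrices of order $245$ for which regulated free steering converges. Consequently no effective list of checkable sufficient conditions covers all of them, whether these are based on monotonicity, on norms, or on Lyapunov functions.

Testing cyclic orders does not help either. No computable function of $B$ bounds the shortest period of a nonconvergent periodic free steering, when one exists. Otherwise a finite search would separate the two cases of Theorem 2.1.

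Our last result shows that Theorem 2.1 fails for $\varepsilon=0$, and that $n$ must grow at least linearly with $\tau$. Both arguments are known in substance. The first is a form of that of Chazan and Miranker, and the second is the usual one for polytope norms (see Gurvits, 1995).

**PROPOSITION 3.1.** *Let $B$ be rational with zero diagonal and $I-B$ nonsingular. Consider either all regulated schedules with delay $\tau$ or all serial ones among them.*

(i) *If $n\le\tau+1$, then they all converge if and only if $\rho(|B|)<1$.*

(ii) *If $\|B\|_\infty\le1$, then it is decidable whether they all converge.*

*Proof.* (i) If $\rho(|B|)<1$, then $B$ contracts a weighted maximum norm. The largest weighted error among the readable values then falls by a fixed factor each time all of them have been replaced.

If $\rho(|B|)\ge1$, choose $y\ge0$, $y\ne0$, with $|B|y\ge y$. For $1\le j\le n$, let $x^{(j-n)}$ be $y$ with its first $j$ components negated, and relax cyclically. Whenever $x_i$ is relaxed, the last two values of every other $x_j$ can be read. By induction one of them is at least $y_j$ and the other is at most $-y_j$. We can therefore make $x_i$ alternately at least $y_i$ and at most $-y_i$, and the iteration does not converge.

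(ii) The state before step $k$ consists of the iterates at the instants in $[t_k-\tau,t_k]$, together with their offsets from $t_k$. Its maximum norm does not increase. The *pattern* of a state in the unit cube records the offsets, and which entries equal $1$, equal $-1$, or lie strictly between. As $\|B\|_\infty\le1$, the pattern and the step determine the next pattern. This gives a finite, computable graph.

Suppose that some closed walk relaxes every index and passes only through patterns containing an entry $\pm1$. Repeating it gives a nonconvergent regulated schedule.

Conversely, suppose that the norms of a regulated run decrease to a positive limit. A limit of its shifts is a regulated run of constant norm, which we scale to $1$. Some pattern occurs in this run infinitely often, and two sufficiently distant occurrences give a closed walk of the above kind. The existence of such a walk in a finite graph is decidable. ∎
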